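# An Approximation Scheme for Incremental Network Design with Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incremental network design problem with shortest paths, one arc per period is added to a directed network with nonnegative lengths, and the current source–sink distance is paid in every period. We give a deterministic polynomial-time approximation scheme for this problem, improving the ratio 4 of Baxter et al. and the ratio $e$ of Unda. On an instance of size $|I|$ the scheme takes time $|I|^{2^{O(1/\varepsilon)}}$. We also show that the exponent cannot be made independent of $\varepsilon$ unless FPT = W[1], and that under the Exponential Time Hypothesis it cannot be reduced to $2^{O(\varepsilon^{-1/10})}$.

## 1 Introduction

Suppose that a network is in use while it is being expanded. In each period one new arc can be built, and traffic takes the shortest route currently available from a source to a sink. A planner who wants to minimize the total distance travelled must weigh small improvements that arrive early against large ones that arrive late. The choices interact, because arcs built for one route may be reused by later routes.

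Baxter, Elgindy, Ernst, Kalinowski and Savelsbergh [4] introduced this problem as the incremental network design problem with shortest paths (INDP-SP). They proved that it is NP-hard and gave a 4-approximation algorithm. The best ratio we know of in the literature is $e\approx2.718$, due to Unda [16].

We show that the ratio $1+\varepsilon$ can be achieved in polynomial time for every fixed $\varepsilon>0$, on arbitrary directed networks with nonnegative lengths. The guarantee holds even after the unavoidable cost of the final shortest path is subtracted from every period. The main difficulty is to account for the arcs that different routes share. We show that, after a small perturbation, a bounded number of routes can be taken apart recursively with only boundedly many pieces present at each stage. Dynamic programming then applies.

The degree of the resulting polynomial is exponential in $1/\varepsilon$. We prove that, under the Exponential Time Hypothesis (ETH), every approximation scheme needs a degree that is exponential in a power of $1/\varepsilon$.

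Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 proves the lower bounds. Section 5 contains the structural result, and Section 6 uses it to derive the approximation scheme. These two sections do not depend on Section 4. Section 7 lists open questions.

## 2 Literature review

The algorithm of Baxter et al. [4, Proposition 3] repeatedly builds a path that halves a target for the excess length. Its analysis allows every path to be built from scratch. Unda [16, Chapter 2] obtains the ratio $e$ for a general class of incremental minimization problems that includes INDP-SP. Incremental maximization problems with a cumulative objective are studied by Kalinowski et al. [13] and by Goemans and Unda [12].

We divide the planning horizon into shifted geometric blocks and start afresh in each block. This idea is due to Sitters [15], who used it for minimum latency problems. Within a block we face a network design problem with a constant number of paths. Without lengths, such problems were solved by Feldman and Ruhl [10], and Feldmann and Marx [11] explained their tractability through the bounded width of minimal solutions.

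Width bounds for undirected graphs covered by few shortest or nearly shortest paths appear in Dumas et al. [9] and Chen et al. [8]. Closest to our Section 5 are the recursive decompositions of $k$ shortest paths in a digraph with which Amiri [2] and Cao, Qi and Wang [7] solve the directed disjoint shortest paths problem. We need a decomposition for directed paths that are shortest only up to a factor $\lambda$, with width polynomial in $k\lambda$, and we prove it from first principles. The proof uses ball growing, as in Seymour [14] and in the directed low-diameter decompositions of Bernstein et al. [6]. Our lower bound uses the two-colouring argument behind the rearrangeable networks of Beneš [5].

## 3 The Incremental Network Design Problem with Shortest Paths

An instance $I$ consists of a digraph $D=(N,A)$ with $n$ nodes and $m$ arcs, rational lengths $l_a\ge0$, distinct nodes $s$ and $t$, and a partition of $A$ into *existing* arcs $A_e$ and *potential* arcs $A_p$. We assume that $A_e$ contains an $s$–$t$ path and that every node is reachable from $s$ in $D$. Put $p=|A_p|$. For a set $F$ of arcs, let $l(F)$ be its total length and let $c(F)=|F\cap A_p|$.

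A *schedule* is an ordering of $A_p$. For real $\tau\ge0$, let $L(\tau)$ be the $s$–$t$ distance using $A_e$ and the first $\min\{\lfloor\tau\rfloor,p\}$ arcs of the schedule. The cost of the schedule over the $T=p+1$ periods is $\sum_{\tau=0}^{p}L(\tau)$, and OPT denotes the minimum cost. If $d^*$ is the $s$–$t$ distance in $D$, the *excess* of a schedule is its cost minus $Td^*$.

**Observation 1.** *To approximate both the cost and the excess within a factor $\alpha\ge1$, it suffices to approximate the cost within $\alpha$ on instances with $d^*=0$. On these instances the cost equals $\int_0^\infty L(\tau)\,d\tau$.*

*Proof.* Let $\pi(v)$ be the distance from $s$ to $v$ in $D$. Replace the length of each arc $a=(u,v)$ by $l_a+\pi(u)-\pi(v)\ge0$. Every $s$–$t$ path becomes shorter by $d^*$, so the new cost is the old excess. Adding $Td^*\ge0$ back preserves the ratio. Finally, when $d^*=0$ the step function $L$ vanishes on $[p,\infty)$. ∎

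## 4 Complexity

**Theorem 1.** *Consider deterministic algorithms that, given $I$ and $\varepsilon>0$, return a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*(a) Unless FPT = W[1], none runs in time $f(\varepsilon)|I|^{O(1)}$ with $f$ computable.*

*(b) Under ETH, none runs in time $|I|^{2^{O(\varepsilon^{-1/10})}}$.*

We reduce from constraint satisfaction. Let $V$ be a set of $\nu=2^d$ variables, $d\ge1$, over an alphabet $\Sigma$. Each constraint restricts the values of two distinct variables. The constraints are divided into $q\ge1$ classes, and no two constraints in a class share a variable. Let $U$ be the minimum number of constraints violated by an assignment.

**Ordering the variables.** A *labelling* is a bijection $V\to\{0,1\}^d$. For a labelling $\varphi_i$ and variables $x\neq y$, put $\rho_i(x,y)=2^{d-r}$, where $r$ is the length of the longest common prefix of their labels.

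**Lemma 1.** *One can construct in polynomial time labellings $\varphi_1,\dots,\varphi_h$, with $h\le2qd^2$, such that $\rho_i\le2^{|i-j|}\rho_j$ for all $i,j$. Moreover, each class is assigned its own index $i$, and the two variables of each of its constraints have $\varphi_i$-labels that differ only in the last bit.*

*Proof.* A *move* either swaps two adjacent coordinates or replaces the last coordinate so that the map remains a bijection. Moves are reversible and change the length of a common prefix by at most one. Each class clearly has a suitable labelling, so it suffices to connect any two labellings $f,f'$ by at most $2d^2$ moves.

We find $e_1,\dots,e_d:V\to\{0,1\}$ such that
$$(e_1,\dots,e_j,f_1,\dots,f_{d-j})\quad\text{and}\quad(e_1,\dots,e_j,f'_1,\dots,f'_{d-j})$$
are labellings for every $j$. Suppose this holds for $j-1$. In each of the two labellings for $j-1$, the pairs that differ only in the last bit form a perfect matching. The union of two matchings is bipartite, and we let $e_j$ be a proper two-colouring of it. Replacing the last coordinate by $e_j$ and swapping it into position $j$ takes at most $d$ moves. Hence both $f$ and $f'$ reach $(e_1,\dots,e_d)$ within $d^2$ moves. ∎

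We call the indices $1,\dots,h$ *levels*. Add two points $s,t$ to $V$, and put $\rho_i(x,y)=\nu$ for distinct points of which at least one is $s$ or $t$. At level $i$, list $s$ first, then the variables in lexicographic order of $\varphi_i$, and then $t$. A *slot* is a pair $(x,y)$ of consecutive points, and its *weight* is $\rho_i(x,y)\ge2$.

The slots among the $2^r$ variables with a given prefix of length $d-r$ have total weight $r2^r$. Hence all slots of a level have total weight $(d+2)\nu$, and

$$\text{the level-}i\text{ slots between }x\text{ and }y\text{ have total weight at most }(d+2)\rho_i(x,y).\tag{1}$$

**The core network.** A *$(c,l)$-link* is a path of $c$ potential arcs with total length $l$ whose inner nodes lie on no other arcs. Put
$$K=16(d+2),\qquad \eta=\frac1{qK},\qquad \Gamma=(2d+6)\nu .$$
The core consists of the following parts.

- For each variable $x$ and each $\sigma\in\Sigma$ there is a *rail* with nodes $(x,\sigma,i)$, $0\le i\le h$. For $i\ge1$, its link of level $i$ is a $(K^i,0)$-link from $(x,\sigma,i)$ to $(x,\sigma,i-1)$.
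- For each level-$i$ slot $(x,y)$ of weight $\omega$ and all $\sigma,\sigma'\in\Sigma$ there is a *connector* of level $i$ with *ends* $x,y$. It is a $(K^i\omega,K^{-i}\omega)$-link from $(x,\sigma,0)$ to $(y,\sigma',i)$. If $x=s$ it starts at $s$, and if $y=t$ it ends at $t$. If the values $\sigma,\sigma'$ violate a constraint on $x,y$ assigned to level $i$, the connector is *violating* and its length is increased by $K^{-i}\eta$.
- There are two *direct routes* from $s$ to $t$: an existing arc of length $h\Gamma$ and an $(h\Gamma K^h,0)$-link.

For $s$–$t$ paths $P_1,\dots,P_h$ in the core, define
$$c_i=c\bigl(P_i\setminus(P_1\cup\dots\cup P_{i-1})\bigr),\qquad \Phi=\sum_{i=1}^h\bigl(K^{-i}c_i+K^il(P_i)\bigr).$$

**Lemma 2.** *The minimum of $\Phi$ is $\Phi^*=h(2d+5)\nu+\eta U$. It is attained by paths for which each of the $h$ summands is at most $\Gamma$.*

*Proof.* Take an optimal assignment, and let $P_i$ follow the level-$i$ connectors and the rails that agree with it. The new links on $P_i$ are its connectors and $\nu$ rail links of level $i$. So the $i$th summand is $(2d+5)\nu$ plus $\eta$ for each violated constraint of level $i$. This is at most $\Gamma$, and the sum is $\Phi^*\le h\Gamma$.

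Now take arbitrary paths. If one is a direct route, then $\Phi\ge h\Gamma\ge\Phi^*$. Otherwise we distribute part of $\Phi$ among the paths.

A rail link of level $j$ that is first used by $P_a$ contributes $K^{j-a}$. We charge $1$ to $P_j$ if $P_j$ uses the link, and $1/K$ to $P_{j+1}$ if $a=j+1$. These two cases exclude each other.

A connector of level $j$ and weight $\omega$ that is first used by $P_a$ contributes $K^{j-a}\omega$ through $c_a$. Since $K\ge4$, this covers a charge of $K^{j-i}\omega/2$ to each user $P_i$ with $i<j$, and a charge of $\omega$ to $P_j$ if it is a user. Each user $P_i$ also pays for the length, which contributes at least $K^{i-j}\omega$.

Thus $P_i$ pays $2\omega$ for a connector of level $i$, plus $\eta$ if it is violating. For a *foreign* connector, meaning one of level $j\ne i$, with ends $x,y$, it pays at least
$$\tfrac12K^{|i-j|}\rho_j(x,y)\ \ge\ \tfrac K4\,2^{|i-j|}\rho_j(x,y)\ \ge\ 4(d+2)\rho_i(x,y).\tag{2}$$

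Call a level-$i$ slot *irregular* if it lies between the ends of a foreign connector of $P_i$, and *regular* otherwise. By (1) and (2), foreign connectors pay at least $4\omega\ge(2\omega+1)+2$ for each irregular slot of weight $\omega$. A regular slot can be crossed by $P_i$ only forwards, on a level-$i$ connector, so it is crossed exactly once. That connector pays $2\omega$. Unless it ends at $t$, it is followed by a level-$i$ rail link that pays $1$. Over all levels, these charges amount to at least $h(2d+5)\nu$ plus a surplus of $2$ per irregular slot. We give one unit of this surplus to each variable of the slot.

Suppose that $x$ belongs to no irregular slot. Then no foreign connector of any path has $x$ as an end. So each $P_i$ visits the rails of $x$ exactly once, entering at some node $(x,\sigma_i(x),i)$. If $\sigma_i(x)\ne\sigma_{i-1}(x)$, the level-$(i-1)$ link of that rail is first used by $P_i$, which yields a further surplus of $1/K$.

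Call $x$ *good* if it belongs to no irregular slot and $\sigma_i(x)$ does not depend on $i$. Every other variable has a surplus of at least $1/K=q\eta$ and lies in at most $q$ constraints. Assign each good variable its common value, and assign the others arbitrarily. A violated constraint between good variables forces a violating connector at its level, which pays a further $\eta$. The total surplus is therefore at least $\eta$ per violated constraint, and $\Phi\ge\Phi^*$. ∎

**The clock.** Let $1/\delta$ be a positive integer and put
$$M=\frac{6qhK^2\Gamma^2}{\delta\nu},$$
which is an integer with $M\ge h\Gamma$. Attach at $t$ a series of $h$ stages, the last of which ends at the sink of the instance. Stage $i$ consists of an $(MK^i,0)$-link in parallel with an existing arc of length $\beta_i$, where the $\beta_i$ are defined by $\beta_i+\dots+\beta_h=MK^{-i}$.

**Lemma 3.** *The resulting instance satisfies $0\le\mathrm{OPT}-hM^2-M\Phi^*\le3hK\Gamma^2$.*

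*Proof.* For the upper bound, take the paths from Lemma 2. For $i=1,\dots,h$, build the missing arcs of $P_i$ and then clock link $i$. Then build the direct link, after which the distance is zero. Put $l_0=h\Gamma$ and $l_i=l(P_i)$. For $i\geq1$ we have $l_i\le K^{-i}\Gamma$ and $c_i\le K^i\Gamma$. The cost is at most
$$\sum_{i=1}^h\Bigl(c_i(MK^{-i}+l_{i-1})+MK^i(MK^{-i}+l_i)\Bigr)+h\Gamma K^hl_h\ \le\ hM^2+M\Phi^*+3hK\Gamma^2 .$$

For the lower bound, take any schedule and let $C_i$ be the time at which clock link $i$ is completed. The clock contributes
$$\sum_i\beta_iC_i\ \ge\ \sum_i\beta_i\sum_{j:\,C_j\le C_i}MK^j$$
to the cost. If $C_1<\dots<C_h$, the right side equals $hM^2$. Each pair $i<j$ with $C_j<C_i$ replaces a term $\beta_jMK^i\le M^2$ by $\beta_iMK^j\ge(K-1)M^2$. If there is such a pair, the cost is at least $hM^2+M^2\ge hM^2+M\Phi^*$.

So assume $C_1<\dots<C_h$, and let $P_i$ be a shortest core path at time $C_i$. Then $C_i\ge\sum_{j\le i}(MK^j+c_j)$, so the clock contributes at least $hM^2+M\sum_jK^{-j}c_j$. In each of the $MK^i$ periods spent on clock link $i$, the core contributes at least $l(P_i)$. The total is at least $hM^2+M\Phi\ge hM^2+M\Phi^*$. ∎

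*Proof of Theorem 1.* We have $3hK\Gamma^2=\delta\nu\eta M/2\le M^2$, and hence $\mathrm{OPT}\le(h+2)M^2$. Put
$$\varepsilon=\frac{\delta\nu\eta}{2(h+2)M},\qquad\text{so that}\qquad \frac1\varepsilon=\frac{12q^2h(h+2)K^3(2d+6)^2}{\delta^2}=O\!\left(\frac{q^4d^9}{\delta^2}\right).$$
If a schedule has cost $Z\le(1+\varepsilon)\mathrm{OPT}$, then Lemma 3 gives
$$U\ \le\ \frac{Z-hM^2-Mh(2d+5)\nu}{\eta M}\ \le\ U+\delta\nu .$$
The instance can be written down in time $(|\Sigma|/\delta)^{O(1)}2^{O(qd^3)}$.

(a) Deciding whether a graph has a clique of size $\kappa$ is W[1]-hard. Take $\kappa$ variables ranging over its vertices, and require each pair to be adjacent. Put each constraint in its own class, pad the variables to a power of two, and let $\delta=1/(2\nu)$. Then $Z$ determines $U$, and $1/\varepsilon$ is bounded in terms of $\kappa$. A scheme as in (a) would make the clique problem fixed-parameter tractable.

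(b) By [1] and the PCP theorem [3], there is a constant $\delta_0>0$ for which it is NP-hard to estimate the maximum cut of a $v$-vertex graph of maximum degree three within an additive error of $\delta_0v$. Take $\Sigma=\{0,1\}$ and one inequality constraint per edge. Split the edges greedily into $q=5$ matchings, pad to $\nu\le2v$ variables, and fix $\delta\le\delta_0/2$. Then $|I|=2^{O(d^3)}$ and $\varepsilon^{-1/10}=O(d^{9/10})$. A scheme as in (b) would solve this NP-hard problem in time $2^{v^{o(1)}}$, contradicting ETH. ∎

## 5 Decomposing Nearly Shortest Paths

Let $w$ be positive arc weights and let $\lambda\ge1$ be an integer. A path is *$\lambda$-straight* if each of its subpaths has weight at most $\lambda$ times the $w$-distance in $D$ from its first node to its last.

Fix $s$–$t$ paths $P_1,\dots,P_k$, and let $X_0$ be the set of their nodes. Subpaths of $P_i$ have *colour* $i$, and subpaths of different colours are always counted separately. A *segment* of $X\subseteq X_0$ is a maximal subpath of some $P_i$ with all its nodes in $X$. It may be a single node.

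A *hierarchy* is obtained by splitting $X_0$ into two nonempty sets and continuing recursively until only singletons remain. Its *width* is the largest number of segments of a set that occurs. Put
$$\mu=k\lambda,\qquad g=144\mu^2,\qquad b=g^2 .$$

**Proposition 1.** *If $P_1,\dots,P_k$ are $\lambda$-straight for the same positive weights $w$, they have a hierarchy of width at most $3b=O(k^4\lambda^4)$.*

Let $\Delta_0=\max_iw(P_i)$, and let $\rho(u,v)$ be the minimum of $\Delta_0$ and the $w$-distance from $u$ to $v$. Then $\rho$ satisfies the triangle inequality, although it need not be symmetric. Every subpath $Q$ of a $P_i$ from $u$ to $v$ satisfies
$$\rho(u,v)\le w(Q)\le\lambda\rho(u,v).\tag{3}$$
The *diameter* of $X$ is $\max_{u,v\in X}\rho(u,v)$.

A *step* of $X$ is a subpath of some $P_i$ from a node of $X$ to the next node of $X$ on that path. A *gap* is a step with at least one inner node. A set with $r$ gaps has at most $k+r$ segments, so we aim to keep the number of gaps small. Given an ordered partition of $X$, a step is *backward* if it ends in an earlier part than it starts in.

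The next lemma halves the diameter using few backward steps. Its third property will prevent gaps from accumulating when the lemma is applied repeatedly.

**Lemma 4.** *Let $X\subseteq X_0$ have diameter at most $\Delta>0$, and let $S\subseteq X$ with $|S|\le b$. Then $X$ has an ordered partition such that*

1. *every part has diameter at most $\Delta/2$;*
2. *at most $g$ steps of $X$ are backward;*
3. *every backward step, say from $u$ to $v$, has weight greater than $\Delta/16$ or satisfies $\max\{\rho(u,z),\rho(z,v)\}\ge\Delta/(32b)$ for all $z\in S$.*

*Proof.* Apply (3) between the first and last nodes of $X$ on each path. This shows that the steps of $X$ have total weight at most $\mu\Delta$. Call a step *long* if its weight exceeds $\Delta/16$, and *short* otherwise. There are at most $16\mu$ long steps. For $Y\subseteq X$, let $H(Y)$ be the digraph on $Y$ with one arc for each short step of $X$ that has both ends in $Y$.

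We maintain an ordered partition, initially $(X)$. Suppose that a part $Y$ contains nodes $x,y$ such that $\rho(x,y)>\Delta/2$ and $y$ is reachable from $x$ in $H(Y)$. Put $f(v)=\rho(x,v)$. Along a step, $f$ increases by at most the weight of the step.

Say that a step from $u$ to $v$ *crosses* $r$ if $f(u)\le r<f(v)$. The numbers $r$ crossed by more than $8\mu$ steps form a set of measure at most $\Delta/8$. The numbers within $\Delta/(32b)$ of some $f(z)$, $z\in S$, form a set of measure at most $\Delta/16$. Choose $r\in[\Delta/8,3\Delta/8]$ outside both sets, and replace $Y$ by
$$Y^+=\{v\in Y:f(v)>r\},\qquad Y^-=\{v\in Y:f(v)\le r\},$$
in this order.

The steps that become backward cross $r$, so there are at most $8\mu$ of them. Each satisfies property 3. Indeed, if $f(z)>r$ then $\rho(u,z)\ge f(z)-f(u)\ge\Delta/(32b)$, and otherwise $\rho(z,v)\ge f(v)-f(z)\ge\Delta/(32b)$.

To bound the number of splits, take a simple $x$–$y$ path in $H(Y)$. Before it first leaves $Y^-$, it raises $f$ from $0$ to more than $r-\Delta/16\ge\Delta/16$. After it last enters $Y^+$, it raises $f$ from at most $7\Delta/16$ to more than $\Delta/2$. So each of $H(Y^-)$ and $H(Y^+)$ contains steps of total weight at least $\Delta/16$. This holds for every part ever created. The current parts are disjoint, so there are never more than $16\mu$ of them, and the process stops after fewer than $16\mu$ splits.

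Finally, replace each part $Y$ by the strong components of $H(Y)$ in topological order. This makes no further short step backward. Since no split is possible, each component has diameter at most $\Delta/2$. At most $16\mu\cdot8\mu+16\mu\le g$ steps are backward. ∎

We shall use the following fact about an ordered partition of $X$.

**Observation 2.** *Let $Y$ be a union of consecutive parts. Every gap of $Y$ is a gap of $X$ or contains a backward step of $X$. Different gaps of $Y$ share no step of $X$.*

*Proof.* A gap of $Y$ is a concatenation of steps of $X$. If it is a single step, it is a gap of $X$. Otherwise it leaves the interval of parts that forms $Y$ and returns to it, which requires a backward step. Different gaps of the same colour are arc-disjoint. ∎

*Proof of Proposition 1.* We construct a tree of *clusters* with root $X_0$. A cluster at depth $j$ has diameter at most $\Delta_j=2^{-j}\Delta_0$. If it is not a singleton, its children are the parts given by Lemma 4, where $\Delta=\Delta_j$ and $S$ is the set of first nodes of its gaps. For this to be well defined, we prove by induction on the depth that every cluster has at most $b$ gaps. The root has none.

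Let $X_0\supseteq X_1\supseteq\dots\supseteq X_j$ be the clusters on a branch. For a gap $G$ of $X_j$, let $a(G)$ be the largest $a<j$ such that $G$ is not a gap of $X_a$. By Observation 2, $G$ contains a backward step of $X_{a(G)}$, and at most $g$ gaps have the same value of $a(G)$.

If $X_j$ has gaps, let $G_0$ be one with the smallest value, and let $z\in X_j$ be its first node. Consider any gap $G$ with $a=a(G)>a(G_0)$. Then $G_0$ is a gap of $X_a$, so $z$ belonged to $S$ when $X_a$ was partitioned.

Take a backward step of $X_a$ inside $G$, say from $u$ to $v$. Both ends of $G$ lie in $X_j$, so $w(G)\le\lambda\Delta_j$ by (3). Hence the step has weight at most $\lambda\Delta_j$. Passing through the last and the first node of $G$, respectively, gives
$$\rho(u,z)\le2\lambda\Delta_j,\qquad\rho(z,v)\le2\lambda\Delta_j .$$
Either alternative of property 3 now implies $\Delta_a/(32b)\le2\lambda\Delta_j$, that is, $1\le j-a\le\log_2(64b\lambda)$. Counting $a(G_0)$ as well, $a(G)$ takes at most $\log_2(128b\lambda)$ values. Since $128\lambda\le g$ and $g\ge144$, the number of gaps of $X_j$ is at most
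$$g\log_2(128b\lambda)\le3g\log_2g\le g^2=b .$$
This completes the induction. The tree is finite because $\rho$ is positive on pairs of distinct nodes.

To obtain a hierarchy, suppress clusters with only one child, and split off the children of every other cluster one at a time, starting with the last. By Observation 2, each intermediate set has at most $b+g$ gaps. The width is at most $k+b+g\le3b$. ∎

## 6 Approximation Scheme

### 6.1 A bounded number of deadlines

In the *block problem* we are given positive deadlines $\tau_1,\dots,\tau_k$ and positive coefficients $\gamma_1,\dots,\gamma_k$. We seek $s$–$t$ paths that solve
$$\min\ \sum_{i=1}^k\gamma_i\,l(P_i)\qquad\text{s.t.}\qquad c(P_1\cup\dots\cup P_i)\le\tau_i\quad\text{for }i=1,\dots,k .$$
The problem is feasible because $A_e$ contains an $s$–$t$ path. Let $Z^*$ be its optimal value, and let $R$ be an upper bound on both $\tau_{\max}/\tau_{\min}$ and $\gamma_{\max}/\gamma_{\min}$. Fix $0<\varepsilon\le1$ and put
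$$\lambda=\lceil3kR/\varepsilon\rceil,\qquad W=3\cdot144^2(k\lambda)^4 .$$

**Lemma 5.** *For every $Z>Z^*$ there are positive weights $w$ and $\lambda$-straight $s$–$t$ paths $Q_1,\dots,Q_k$ such that $c(Q_1\cup\dots\cup Q_i)\le(1+\varepsilon)\tau_i$ for all $i$ and $\sum_i\gamma_il(Q_i)\le(1+\varepsilon)Z$.*

*Proof.* Let $P_1,\dots,P_k$ be optimal, and define
$$w_a=\frac{c(\{a\})}{\tau_{\max}}+\frac{\gamma_{\min}\,l_a}{Z}+\frac1n .$$
Then $w(P_i)\le3$. Let $Q_i$ be a shortest $s$–$t$ path for the weights that equal $w$ on $P_i$ and $\lambda w$ elsewhere. These weights lie between $w$ and $\lambda w$, so $Q_i$ is $\lambda$-straight for $w$. Comparison with $P_i$ gives $\lambda w(Q_i\setminus P_i)\le3$. Therefore
$$c(Q_i\setminus P_i)\le\frac{3\tau_{\max}}\lambda\le\frac{\varepsilon\tau_{\min}}k,\qquad \gamma_i\,l(Q_i\setminus P_i)\le\frac{3RZ}\lambda\le\frac{\varepsilon Z}k .$$
Summing over the paths proves both claims. ∎

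The weights $w$ and the hierarchy of Proposition 1 are needed only in the analysis. The algorithm works with *fragments*. A fragment is a list of at most $W$ paths of $D$, each with a colour in $\{1,\dots,k\}$. Single-node paths are allowed. A fragment has three attributes:

- its *type* lists the colour, first node and last node of each path;
- its *load* is the vector whose $i$th entry is the number of distinct potential arcs on its paths of colour at most $i$;
- its *value* is the sum of the lengths of its paths, where a path of colour $i$ is weighted by $\gamma_i$.

Load and value are defined in the same way for a list of coloured arcs. We keep a table with one cell for each type and each $y\in\{0,\dots,p\}^k$. A cell is empty or holds a fragment of that type with load at most $y$.

> **Algorithm 1.** Approximately solving the block problem.
>
> 1. Store every fragment that consists of single-node paths, with $y=0$.
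> 2. Repeat $n$ times. Consider every two entries $(F',y')$ and $(F'',y'')$ present at the start of the round, and every list $E$ of at most $2W$ coloured arcs. Consider every way of concatenating the members of $F'$, $F''$ and $E$, each used once, into a list of at most $W$ single-coloured walks.
>    - Delete cycles from the walks to obtain a fragment $F$.
>    - Put $y=y'+y''+\mathrm{load}(E)$.
>    - If the cell for the type of $F$ and $y$ exists, store $F$ there unless the cell already holds a fragment of no greater value.
> 3. Among the cells of type $((1,s,t),\dots,(k,s,t))$ with $y_i\le(1+\varepsilon)\tau_i$ for all $i$, return a fragment of least value.

**Proposition 2.** *Algorithm 1 uses $(Wm)^{O(W)}$ arithmetic operations. It returns $s$–$t$ paths of value at most $(1+\varepsilon)Z^*$ that meet the deadlines $(1+\varepsilon)\tau_i$.*

*Proof.* Since $k\le W$ and $n\le m+1$, there are $(Wm)^{O(W)}$ cells and lists $E$, and there are $W^{O(W)}$ ways to concatenate. Loads are subadditive, and deleting cycles increases neither load nor value. So every stored fragment has load at most its vector $y$.

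Fix $Z>Z^*$ and take the paths of Lemma 5. By Proposition 1 they have a hierarchy of width at most $W$. For a set $X$ in this hierarchy, let $F_X$ be the list of its segments, in any order. We claim that after $|X|-1$ rounds, the cell given by the type and load of $F_X$ holds a fragment whose value is at most that of $F_X$.

For singletons this follows from Step 1. Suppose that $X$ is split into $X'$ and $X''$, and let $E$ list the coloured arcs of the paths that run between these two sets, in either direction. Each of these arcs leaves the last node of a different segment of $X'$ or $X''$, so $|E|\le2W$. The fragment $F_X$ is obtained by concatenating $F_{X'}$, $F_{X''}$ and $E$, and its value is the sum of their values.

Its load is also exactly the sum of their loads. This is because arcs inside $X'$, arcs inside $X''$ and arcs between the two sets are distinct. Step 2 applies the same concatenation to the fragments stored for $F_{X'}$ and $F_{X''}$, which proves the claim.

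The claim for $X_0$ shows that the output has value at most $(1+\varepsilon)Z$. The output does not depend on $Z$, so we may let $Z$ decrease to $Z^*$. ∎

### 6.2 The whole planning horizon

By Observation 1 we assume $d^*=0$. Let $1/\varepsilon$ be an integer, and put $k=\varepsilon^{-2}$ and $\tau_j=(1+\varepsilon)^j$ for $j\ge-1$. Let $J\ge0$ be the smallest index with $\tau_J\ge p$.

> **Algorithm 2.** Approximation scheme for INDP-SP.
>
> For each shift $r=0,\dots,k-1$:
>
> 1. Mark the indices $j\equiv r\pmod k$. Divide $0,\dots,J-1$ into blocks by cutting after each marked index.
> 2. Put
> $$\theta_j=(1+\varepsilon)\Bigl(\tau_j+\sum_{0\le i<j,\ i\text{ marked}}\tau_i\Bigr)\quad(0\le j\le J),\qquad\gamma_j=\theta_{j+1}-\theta_j\quad(0\le j<J).$$
> 3. Apply Algorithm 1 separately to each block, in the original network, with deadlines $\tau_j$ and coefficients $\gamma_j$. Call the resulting paths $Q_0,\dots,Q_{J-1}$.
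> 4. Build the missing arcs of $Q_0,Q_1,\dots,Q_{J-1}$ in this order, and then all remaining arcs.
>
> Return the cheapest of the $k$ schedules.

A block has at most $k$ indices. The coefficient $\gamma_j$ equals $(1+\varepsilon)^2\tau_j$ if $j$ is marked, and $\varepsilon(1+\varepsilon)\tau_j$ otherwise. Since $(1+\varepsilon)^k\le3^{1/\varepsilon}$, we can take $R=3^{1/\varepsilon}/\varepsilon$ in every block.

Let $L^*$ be the distance function of an optimal schedule, and put $L_j=L^*(\tau_j)$. Then $L_{-1}$ is the initial distance, the sequence $(L_j)$ is nonincreasing, and $L_J=0$.

**Lower bound.** For every $\tau\ge 0$, the sum of $L_{j-1}-L_j$ over the indices $0\le j\le J$ with $\tau_{j-1}\ge\tau$ is at most $L^*(\tau)$. Integrating over $\tau$ gives
$$\mathrm{OPT}\ \ge\ \sum_{j=0}^J\tau_{j-1}(L_{j-1}-L_j).\tag{4}$$

**Upper bound.** Fix a shift and an index $j<J$. Each block before that of $j$ ends at a marked index $i<j$ and needs at most $(1+\varepsilon)\tau_i$ potential arcs. The paths up to $Q_j$ in the block of $j$ need at most $(1+\varepsilon)\tau_j$. Hence $Q_j$ is usable from time $\theta_j$ on. From time $\theta_J\ge p$ on, the distance is zero. So the schedule costs at most $\theta_0L_{-1}+\sum_{j<J}\gamma_jl(Q_j)$.

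The shortest paths of the optimal schedule at the times $\tau_j$ are feasible for the block problems and have lengths $L_j$. By Proposition 2, the cost is therefore at most
$$(1+\varepsilon)\Bigl(\theta_0L_{-1}+\sum_{j=0}^{J-1}\gamma_jL_j\Bigr)=(1+\varepsilon)\sum_{j=0}^J\theta_j(L_{j-1}-L_j).\tag{5}$$

Comparing (4) and (5) gives our main result.

**Theorem 2.** *For every $0<\varepsilon\le1$, a schedule for INDP-SP whose cost and excess are both within a factor $1+\varepsilon$ of optimal can be computed deterministically in time $|I|^{2^{O(1/\varepsilon)}}$. If $D$ is acyclic, time $(|I|/\varepsilon)^{O(1/\varepsilon^2)}$ suffices.*

*Proof.* Each index is marked for exactly one shift, and $\sum_{0\le i<j}\tau_i\le\tau_j/\varepsilon$. So the average of $\theta_j$ over the shifts is at most
$$(1+\varepsilon)\Bigl(\tau_j+\frac{\tau_j}{k\varepsilon}\Bigr)=(1+\varepsilon)^2\tau_j=(1+\varepsilon)^3\tau_{j-1}.$$
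By (4) and (5), Algorithm 2 returns a schedule of cost at most $(1+\varepsilon)^4\,\mathrm{OPT}$. Running it with $1/\lceil8/\varepsilon\rceil$ in place of $\varepsilon$ gives the ratio $1+\varepsilon$. Observation 1 transfers this ratio to the cost and the excess of the original instance.

Algorithm 1 is called at most $kJ=O(\varepsilon^{-3}\log(m+1))$ times, with $W=2^{O(1/\varepsilon)}$. All numbers have size polynomial in $|I|$ and $1/\varepsilon$. This gives the stated running time.

If $D$ is acyclic, split off the nodes one at a time in reverse topological order. Every path meets each resulting set in at most one segment. Thus an optimal solution of a block problem has a hierarchy of width at most $k$, and the proof of Proposition 2 applies to it directly with $W=k$. ∎

## 7 Conclusions and Extensions

INDP-SP has a polynomial-time approximation scheme on all directed networks with nonnegative lengths. Under ETH, the degree of the polynomial must be exponential in a power of $1/\varepsilon$, whereas on acyclic networks degree $O(1/\varepsilon^2)$ is enough.

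Several questions remain. For general networks, our bounds place the right power of $1/\varepsilon$ between $1/10$ and $1$. The networks in Section 4 contain cycles, so Theorem 1 gives no lower bound for the acyclic case. It would also be interesting to know how far the method extends to the variants with construction budgets or many commodities proposed in [4].

## References

1. P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237 (2000).
2. S. Amiri. Directed $k$ disjoint shortest paths is polynomial for every fixed $k$. arXiv:2611.36595 (2026).
3. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45 (1998).
4. M. Baxter, T. Elgindy, A. T. Ernst, T. Kalinowski and M. W. P. Savelsbergh. Incremental network design with shortest paths. *European Journal of Operational Research* 238 (2014). Numbering refers to the 2013 preprint.
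5. V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
6. A. Bernstein, D. Nanongkai and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS* 2022.
7. Y. Cao, H. Qi and H. Wang. Directed $k$-disjoint shortest paths in polynomial time. arXiv:2611.34013 (2026).
8. L.-H. Chen, F. Foucaud, L.-J. Hung, R. Klasing, L. Lorieau and P. Rossmanith. Polynomial pathwidth for graphs vertex-coverable by few shortest paths and algorithms for quasi-shortest path covers. arXiv:2610.30458 (2026).
9. M. Dumas, F. Foucaud, A. Perez and I. Todinca. On graphs coverable by $k$ shortest paths. arXiv:2206.15088 (2022).
10. J. Feldman and M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing* 36 (2006).
11. A. E. Feldmann and D. Marx. The complexity landscape of fixed-parameter directed Steiner network problems. arXiv:1707.06808 (2017).
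12. M. X. Goemans and F. Unda. Approximating incremental combinatorial optimization problems. *APPROX/RANDOM* 2017.
13. T. Kalinowski, D. Matsypura and M. W. P. Savelsbergh. Incremental network design with maximum flows. arXiv:1312.6447 (2013).
14. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15 (1995).
15. R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289 (2013).
16. F. T. Unda Surawski. *Combinatorial Incremental Problems*. PhD thesis, Massachusetts Institute of Technology. https://dspace.mit.edu/handle/1721.1/122890.
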